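\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{main}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\GR}{GR}
\DeclareMathOperator{\SR}{SR}
\DeclareMathOperator{\PR}{PR}
\DeclareMathOperator{\Q}{Q}
\DeclareMathOperator{\bQ}{\underline{Q}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Geometric Rank Bound\\
and the Border Subrank of Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kopparty, Moshkovitz and Zuiddam proved that the geometric rank of a tensor lies
between its border subrank and its slice rank. They deduced that Strassen's lower
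bound on the border subrank of matrix multiplication, which is $\lceil 3m^2/4\rceil$
for $m\times m$ matrices, is exact. We give a short proof of these results, over every
field and for all rectangular formats. It rests on one lemma, proved by inverting a
matrix that is the identity modulo $\eps$ and comparing two transcendence degrees.
The only fact we take from algebraic geometry is the description of dimension as a
transcendence degree, and the border subrank of matrix multiplication does not need
even that.
\end{abstract}

\section{Introduction}

The subrank of a tensor counts the independent scalar multiplications that can be
extracted from it, and the border subrank counts those that can be extracted
approximately. Both come from Strassen's work on matrix multiplication~\cite{Str87}.
Kopparty, Moshkovitz and Zuiddam~\cite{KMZ23} introduced geometric rank as an upper
bound on these parameters, and with it determined the border subrank of matrix
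multiplication. In this paper, we:
\begin{itemize}
\item show directly that any single solution of the equations $T(x,y,\cdot)=0$ bounds
the border subrank of $T$,
\item deduce that geometric rank lies between border subrank and slice rank,
\item and obtain the border subrank of matrix multiplication by writing down one
solution of $XY=0$.
\end{itemize}
The three theorems below are those of~\cite{KMZ23}. Our contribution is their proof.

\subsection{Geometric rank}

Let $\FF$ be any field. We view a tensor $T\in\FF^{n_1\times n_2\times n_3}$ as the
trilinear form $T(x,y,z)=\sum T_{i,j,k}\,x_iy_jz_k$, and we write $T(x,y,\cdot)$ for
the vector of coefficients of $z$. The \emph{geometric rank} of $T$ is
\[
\GR(T)=\codim\{(x,y)\in\overline{\FF}^{\,n_1}\times\overline{\FF}^{\,n_2}
\mid T(x,y,\cdot)=0\}.
\]
We write $\Q$ for subrank, $\bQ$ for border subrank and $\SR$ for slice rank. Their
definitions are recalled in Section~\ref{sec:prelim}.

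\subsection{Overview: earlier proofs}

\paragraph{Via dimensions of fibers.}
The proof in~\cite{KMZ23} builds a theory of $\GR$. A theorem on fiber dimension gives
a formula for $\GR$ in terms of the ranks of the matrices $T(x,\cdot,\cdot)$. This
formula shows that $\GR$ is symmetric in the three factors, and symmetry gives
monotonicity under restriction. Additivity gives the value on identity tensors.
Semicontinuity of fiber dimension, applied to orbit closures, then extends monotonicity
to degenerations. The recent work of Chang, Gesmundo and Zuiddam~\cite{CGZ26} on
higher-order tensors also obtains $\bQ\le\GR$ from semicontinuity.

\paragraph{Via minrank.}
Van den Berg, Christandl, Lysikov, Nieuwboer, Walter and
Zuiddam~\cite[Section~4.2]{BCL25} gave a more direct proof of the upper bound
$\lceil 3m^2/4\rceil$ for square matrices over $\mathbb{C}$. Their method passes through
an auxiliary family, the polynomial multiplication tensors, and an auxiliary parameter,
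the minrank, which has to be controlled on degenerations of matrix multiplication.

\subsection{Our results}

\paragraph{Border subrank and slice rank.}
\begin{main}\label{thm:chain}
Every tensor $T$ of order three over a field satisfies
\[
\Q(T)\le\bQ(T)\le\GR(T)\le\SR(T).
\]
\end{main}

The middle inequality is the substantial one, and it is Lemma~\ref{lem:key}. Take a
solution $(x,y)$ of transcendence degree $d$ and a degeneration of $T$ to the identity
tensor $I_s$. Translate the solution by $s$ new indeterminates, in the directions
supplied by the degeneration. The indeterminates turn out to be algebraic over the
$n_1+n_2$ translated coordinates (and the parameter $\eps$), so $d+s\le n_1+n_2$.

This one step replaces the theorems on fibers, the symmetry, monotonicity, additivity
and semicontinuity of $\GR$, and the passage to orbit closures. It needs no auxiliary
tensors, and it treats restriction and degeneration at once.

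\paragraph{Matrix multiplication.}
Let $\langle e,h,\ell\rangle$ be the form $\Tr(XYZ)$, where $X$, $Y$ and $Z$ have sizes
$e\times h$, $h\times\ell$ and $\ell\times e$.

\begin{main}\label{thm:mm}
Over every field, and for all positive integers $e\le h\le\ell$,
\[
\bQ(\langle e,h,\ell\rangle)=\GR(\langle e,h,\ell\rangle)=
\begin{cases}
eh-\bigl\lfloor (e+h-\ell)^2/4\bigr\rfloor&\text{if }e+h\ge\ell,\\
eh&\text{otherwise.}
\end{cases}
\]
For $e=h=\ell=m$ this value is $\lceil 3m^2/4\rceil$.
\end{main}

\paragraph{Higher-order tensors.}
The argument works in every order, with the partition rank $\PR$ of
Naslund~\cite{Nas20} in place of slice rank.

\begin{main}\label{thm:k}
Every tensor $T$ of order $k\ge2$ over a field satisfies
\[
\Q(T)\le\bQ(T)\le\GR(T)\le\PR(T).
\]
\end{main}

The paper~\cite{KMZ23} also relates geometric rank to analytic rank. That result is
independent of the theorems above, and we do not treat it.

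\paragraph{Sources of the ideas.}
The proof of Lemma~\ref{lem:key} is assembled from classical parts. Its matrix is the
one Macaulay~\cite{Mac02} used for resultants, and its finiteness step is the one
behind Noether normalization. Translating along a subspace parallels Lovett's proof
that analytic rank does not increase on passing to subspaces~\cite{Lov19}. The
equations solved in Lemma~\ref{lem:slice} and the parametrization in
Lemma~\ref{lem:mmzero} come from Sections~7 and~6 of~\cite{KMZ23}, respectively.
Lemma~\ref{lem:strassen} is Strassen's, and we include its proof for completeness.

\subsection*{Organization of this paper}

Section~\ref{sec:prelim} fixes definitions and Section~\ref{sec:key} proves the main
lemma. Sections~\ref{sec:slice}, \ref{sec:mm} and~\ref{sec:k} derive
Theorems~\ref{thm:chain}, \ref{thm:mm} and~\ref{thm:k}.

\section{Geometric rank and transcendence degree}\label{sec:prelim}

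\paragraph{Notation about tensors.}
We write $I_s\unlhd T$, and say that $T$ \emph{degenerates} to $I_s$, if there are
matrices $A,B,C$ with $s$ columns and entries in $\FF[\eps,\eps^{-1}]$ such that
\begin{equation}\label{eq:degen}
T(Au,Bv,Cw)=\sum_{i=1}^s u_iv_iw_i+\eps\,S(u,v,w)
\end{equation}
for some trilinear form $S$ with coefficients in $\FF[\eps]$. The \emph{border subrank}
$\bQ(T)$ is the largest such $s$. The \emph{subrank} $\Q(T)$ is defined in the same way
with $A,B,C$ over $\FF$ and $S=0$, so $\Q(T)\le\bQ(T)$. The \emph{slice rank} $\SR(T)$
of Tao~\cite{Tao16} is the least number of summands in an expression of $T$ as a sum of
products, each of a linear form in one of $x,y,z$ and a bilinear form in the other two.

\paragraph{Transcendence degree.}
All transcendence degrees are over $\FF$. We use three basic facts
\cite[Chapter~VIII, \S1]{Lan02}: a field generated over $\FF$ by $n$ elements has
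transcendence degree at most $n$; adjoining $n$ new indeterminates to a field raises
its transcendence degree by $n$; and an algebraic extension leaves it unchanged.

\begin{definition}
A \emph{zero} of $T$ is a pair of vectors $(x,y)$, with coordinates in some extension
field of $\FF$, such that $T(x,y,\cdot)=0$.
\end{definition}

The dimension of an affine variety is the largest transcendence degree of a point of it
with coordinates in an extension field. This is the standard equality between Krull
dimension and transcendence degree \cite[Chapter~I, Proposition~1.7 and
Theorem~1.8A]{Har77}; passing from $\FF$ to $\overline{\FF}$ changes no transcendence
degree. The definition of geometric rank therefore reads
\begin{equation}\label{eq:gr}
\GR(T)=n_1+n_2-\max\{\trdeg\FF(x,y)\mid (x,y)\text{ is a zero of }T\}.
\end{equation}

\section{Every zero bounds the border subrank}\label{sec:key}

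\begin{lemma}\label{lem:key}
If $I_s\unlhd T$ and $(x,y)$ is a zero of $T$, then
\[
s+\trdeg\FF(x,y)\le n_1+n_2.
\]
\end{lemma}

\begin{proof}
Take $A,B,C$ as in~\eqref{eq:degen}, and let $\eps,u_1,\dots,u_s$ be indeterminates
over $\FF(x,y)$. Put
\[
x'=x-Au,\qquad y'=y-Bu,\qquad K=\FF(\eps,x',y').
\]
Then $\trdeg K\le 1+n_1+n_2$, while $K(u)=\FF(x,y)(\eps,u)$ has transcendence degree
$1+s+\trdeg\FF(x,y)$. So it is enough to show that each $u_i$ is algebraic over $K$.

Let $\Lambda_j\subseteq K(u)$ be the $K$-linear span of the monomials in $u$ of degree
at most $j$, and let $c_i$ be the $i$th column of $C$. By~\eqref{eq:degen} we have
$T(Au,Bu,c_i)=u_i^2+\eps q_i(u)$ for a quadratic form $q_i$ over $\FF[\eps]$. Expand
$0=T(x,y,c_i)=T(x'+Au,\,y'+Bu,\,c_i)$. The three terms that involve $x'$ or $y'$ lie
in $\Lambda_1$, so
\begin{equation}\label{eq:square}
u_i^2+\eps q_i(u)\in\Lambda_1\qquad(1\le i\le s).
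\end{equation}
Every monomial $\mu$ of degree $s+1$ in $u_1,\dots,u_s$ is divisible by some $u_i^2$.
Multiplying~\eqref{eq:square} by $\mu/u_i^2$ gives
\[
\mu+\eps\sum_\nu H_{\mu\nu}\,\nu\in\Lambda_s,
\]
where $\nu$ runs over the monomials of degree $s+1$ and $H_{\mu\nu}\in\FF[\eps]$. The
determinant of the square matrix $\mathrm{Id}+\eps H$ has constant term $1$, so this
matrix is invertible over $\FF(\eps)\subseteq K$. Hence every such $\mu$ lies in
$\Lambda_s$, and thus $u_i\Lambda_s\subseteq\Lambda_s$. All powers of $u_i$ now lie in
the finite-dimensional $K$-space $\Lambda_s$, so $u_i$ is algebraic over $K$.
\end{proof}

\begin{remark}
Over an algebraically closed field, degeneration has an equivalent definition by Zariski
closure \cite[Theorem~20.24]{BCS97}. The proof also applies to that definition directly.
Its determinant is a polynomial in the coefficients of the tensor $T(Au,Bv,Cw)$, and it
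equals $1$ at $I_s$. If $I_s$ is in the closure of the set of these tensors, with
$A,B,C$ over $\FF$, then the determinant is nonzero at one of them, and this is all
that the argument uses.
\end{remark}

\section{Geometric rank is at most slice rank}\label{sec:slice}

A system of $a$ homogeneous linear equations in $n$ unknowns over a field $E$ has a
solution in which at least $n-a$ coordinates are new indeterminates over $E$, namely the
free variables of Gaussian elimination. We call this the \emph{general solution}.

\begin{lemma}\label{lem:slice}
Every tensor $T$ has a zero $(x,y)$ with $\trdeg\FF(x,y)\ge n_1+n_2-\SR(T)$.
\end{lemma}

\begin{proof}
Let $r=\SR(T)$ and write $T=\sum_{i=1}^r f_ig_i$ accordingly, where $f_i$ is the factor
that does not involve $z$. Suppose that $a$ of the $f_i$ involve only $x$, and let $x$
be the general solution of these $a$ equations $f_i=0$. The other $r-a$ equations
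$f_i=0$ are then homogeneous linear equations in $y$ over $\FF(x)$; let $y$ be their
general solution. All the $f_i$ vanish at $(x,y)$, so $(x,y)$ is a zero of $T$. Its
transcendence degree is at least $(n_1-a)+(n_2-(r-a))$.
\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem~\ref{thm:chain}]
We noted above that $\Q(T)\le\bQ(T)$. By~\eqref{eq:gr}, Lemma~\ref{lem:key} says that
$\bQ(T)\le\GR(T)$, and Lemma~\ref{lem:slice} says that $\GR(T)\le\SR(T)$.
\end{proof}

\section{A tight bound for matrix multiplication}\label{sec:mm}

Fix $e\le h\le\ell$ and put
\[
\Delta=e+h-\ell,\qquad r=\max\{0,\lfloor\Delta/2\rfloor\}.
\]
Since $\Delta\le e$, we have $0\le r\le e\le h$. The value claimed in
Theorem~\ref{thm:mm} is $eh-r(\Delta-r)$ in both cases. The zeros of
$\langle e,h,\ell\rangle$ are the pairs of matrices $(X,Y)$ with $XY=0$.

\begin{lemma}\label{lem:mmzero}
The tensor $\langle e,h,\ell\rangle$ has a zero of transcendence degree
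$h\ell+r(\Delta-r)$.
\end{lemma}

\begin{proof}
Let $P$, $M$ and $R$ be matrices of sizes $e\times r$, $r\times(h-r)$ and
$(h-r)\times\ell$ whose entries are distinct indeterminates. Then
\[
X=\begin{pmatrix}P&PM\end{pmatrix},\qquad Y=\begin{pmatrix}-MR\\ R\end{pmatrix}
\]
satisfy $XY=0$. The top $r\times r$ block of $P$ is invertible, so $M$ can be recovered
from $P$ and $PM$. Thus $\FF(X,Y)=\FF(P,M,R)$, which has transcendence degree
$er+r(h-r)+(h-r)\ell=h\ell+r(\Delta-r)$.
\end{proof}

\begin{lemma}[{Strassen \cite[Theorem~6.6]{Str87}}]\label{lem:strassen}
$\bQ(\langle e,h,\ell\rangle)\ge eh-r(\Delta-r)$.
\end{lemma}

\begin{proof}
Write the tensor as $\sum x_{ij}y_{jk}z_{ki}$, with $0\le i<e$, $0\le j<h$ and
$0\le k<\ell$, and let $t=r+\ell-1$. Scale $x_{ij}$, $y_{jk}$ and $z_{ki}$ by the powers
of $\eps$ with exponents
\[
i^2+2ij,\qquad j^2+2j(k-t),\qquad (k-t)^2+2(k-t)i.
\]
This multiplies the term $(i,j,k)$ by $\eps^{(i+j+k-t)^2}$, so modulo $\eps$ exactly the
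terms with $i+j+k=t$ remain. No two of them share a variable, because any two of the
indices determine the third. Setting the unused variables to zero gives
$I_s\unlhd\langle e,h,\ell\rangle$, where $s$ is the number of pairs $(i,j)$ with
$r\le i+j<r+\ell$.

If $\Delta<0$, then $r=0$ and all $eh$ pairs qualify. Let $\Delta\ge0$. At most
$\binom{r+1}{2}$ pairs have $i+j<r$. The condition $i+j\ge r+\ell$ is equivalent to
$(e-1-i)+(h-1-j)\le\Delta-r-2$, so at most $\binom{\Delta-r}{2}$ pairs satisfy it.
Since $\Delta-r\in\{r,r+1\}$, these two binomial coefficients add up to $r(\Delta-r)$.
\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem~\ref{thm:mm}]
Let $T=\langle e,h,\ell\rangle$, so that $n_1+n_2=eh+h\ell$. Lemmas~\ref{lem:strassen},
\ref{lem:key} and~\ref{lem:mmzero}, in this order, together with~\eqref{eq:gr}, give
\[
eh-r(\Delta-r)\le\bQ(T)\le\GR(T)\le eh+h\ell-\bigl(h\ell+r(\Delta-r)\bigr).
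\]
The two ends are equal. In the square case they equal
$m^2-\lfloor m^2/4\rfloor=\lceil 3m^2/4\rceil$.
\end{proof}

\begin{remark}
For the border subrank alone, one applies Lemma~\ref{lem:key} directly to the zero in
Lemma~\ref{lem:mmzero}. Neither varieties nor~\eqref{eq:gr} enter.
\end{remark}

\section{Tensors of higher order}\label{sec:k}

Let $T(x_1,\dots,x_k)$ be a $k$-linear form, where the vector $x_j$ has length $n_j$,
and let $N=n_1+\dots+n_{k-1}$. A zero of $T$ is a tuple $x=(x_1,\dots,x_{k-1})$ over an
extension field with $T(x_1,\dots,x_{k-1},\cdot)=0$. The geometric rank is the
codimension of the variety defined by these equations, which is
$N-\max_x\trdeg\FF(x)$. Subrank and border subrank are defined as in~\eqref{eq:degen},
with $k$ matrices $A_1,\dots,A_k$. The partition rank is the least number of summands in
an expression of $T$ as a sum of products of two multilinear forms, where in each product
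the factors involve complementary nonempty sets of the vectors $x_j$.

\begin{proof}[\bfseries\upshape Proof of Theorem~\ref{thm:k}]
The inequality $\Q(T)\le\bQ(T)$ is immediate. For the next one, let $I_s\unlhd T$ and let
$x$ be a zero. Follow the proof of Lemma~\ref{lem:key} with $x_j'=x_j-A_ju$ for $j<k$
and $K=\FF(\eps,x_1',\dots,x_{k-1}')$. Relation~\eqref{eq:square} becomes
\[
u_i^{k-1}+\eps q_i(u)\in\Lambda_{k-2},
\]
where $q_i$ is a form of degree $k-1$ over $\FF[\eps]$. Put $D=s(k-2)$. Every monomial
of degree $D+1$ is divisible by some $u_i^{k-1}$, so the same inversion places all these
monomials in $\Lambda_D$. Hence each $u_i$ is algebraic over $K$, and
$s+\trdeg\FF(x)\le N$. This proves $\bQ(T)\le\GR(T)$.

Finally, let $r=\PR(T)$ and write $T=\sum_{i=1}^rf_ig_i$ accordingly, where $f_i$ is the
factor that does not involve $x_k$. Let $r_j$ be the number of $f_i$ in which the last
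vector to appear is $x_j$. For $j=1,\dots,k-1$ in turn, let $x_j$ be the general solution
of these $r_j$ equations $f_i=0$, which are homogeneous linear over
$\FF(x_1,\dots,x_{j-1})$. The result is a zero of transcendence degree at least
$\sum_{j<k}(n_j-r_j)=N-r$, so $\GR(T)\le r$.
\end{proof}

\section{Open problems}

We close with two questions that the argument leaves unanswered.
\begin{itemize}
\item Lemma~\ref{lem:key} does not distinguish subrank from border subrank. Can it be
sharpened when $S=0$ in~\eqref{eq:degen}, so as to give further information on the
subrank of matrix multiplication, a problem posed in~\cite{KMZ23}?
\item The relation between geometric rank and analytic rank is proved in~\cite{KMZ23}
with the Lang--Weil bound. Does it have a proof as elementary as those above?
\end{itemize}

\end{document}
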